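\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\e}{\epsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Arank}{Arank}

\begin{document}
\begin{frontmatter}
\title{Normal Forms and Uniqueness for the Generalized Singular Value Decompositions of Dual Quaternion Matrix Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

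\begin{abstract}
We construct normal forms for the restricted and the product-product singular value decompositions of dual quaternion matrix triplets. No rank assumption is made, and all transformations are nonsingular. In each form one matrix is quasi-diagonal, the other two have quasi-diagonal standard parts, and the infinitesimal blocks satisfy explicit normalization conditions. The forms are unique up to block diagonal unitary quaternion matrices. For both decompositions we deduce a necessary and sufficient condition for all three matrices to be made quasi-diagonal, a characterization of the classical form by six rank equalities, and the uniqueness of the indecomposable summands. We also show that both classification problems contain the unitary similarity problem for quaternion matrices and have indecomposable triplets of unbounded size. Two examples are worked out.
\end{abstract}
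\end{frontmatter}

\section{Introduction}

Clifford's dual quaternions encode a rotation and a translation in one algebraic object, and matrices over them occur in hand-eye calibration, pose estimation and formation control. Qi and Luo \cite{QL} proved that every dual quaternion matrix has a singular value decomposition (SVD). Because the ring has zero divisors, simultaneous decompositions of several matrices do not carry over so directly.

For real and complex triplets there are two classical generalizations of the SVD. The restricted SVD (RSVD) of Zha \cite{Zha1} and of De Moor and Golub \cite{DG} governs the rank of $A$ under perturbations $BXC$. Zha's product-product SVD (PPSVD) \cite{Zha2} gives the SVD of $ABC$ in terms of its factors. Each uses two nonsingular and two unitary transformations to make all three matrices \emph{quasi-diagonal}, that is, to leave at most one nonzero entry in each row and column.

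Ling, Ma and Wei studied such decompositions for dual quaternion pairs \cite{LMW1} and triplets \cite{LMW2}. The latter paper is our starting point. Its first RSVD \cite[Theorem 4.1]{LMW2} allows singular transformations, so the result need not determine the triplet. Its second RSVD and its PPSVD \cite[Theorems 4.2 and 5.1]{LMW2} use nonsingular transformations, but contain infinitesimal blocks that are not normalized, and uniqueness is left open. Moreover, the second RSVD as stated misses some triplets (Remark~\ref{rem:R}). The later work known to us concerns other questions, such as unitary similarity of dual quaternion matrices \cite{YHF} and the SVD of one matrix over a $*$-algebra \cite{HK}.

We settle the uniqueness question for both decompositions and for arbitrary triplets. Theorems~\ref{thm:R} and~\ref{thm:P} give normal forms with the following property: two of them are equivalent under nonsingular and unitary \emph{dual quaternion} transformations only if they are equivalent under block diagonal \emph{unitary quaternion} transformations. From this we obtain three consequences.
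\begin{itemize}
\item A quasi-diagonal RSVD exists exactly when seven matrices read from the normal form vanish. For the PPSVD there are five such matrices.
\item The classical form, with appreciable dual numbers as singular values, exists exactly when six rank equalities hold for the original triplet.
\item The indecomposable summands of a triplet are unique, but their size is unbounded, and classifying them includes classifying quaternion matrices up to unitary similarity. Thus no form built from blocks of bounded size covers all triplets.
\end{itemize}

Several ingredients come from earlier work. Reducing a perturbation modulo the tangent space of an orbit is Arnold's method \cite{Arn}, which was applied to chains of linear maps, without unitary constraints, in \cite{GSZ}. Lemma~\ref{lem:first} is the analogue for triplets of \cite[Theorem 3.7]{YHF}. Encoding unitary similarity by a configuration of subspaces is a standard device; see \cite{Ser}. Our main task is to compute how the stabilizer of the standard part acts on the infinitesimal part, and to remove all the nonunitary freedom in this action.

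Section~\ref{sec:2} fixes notation, and Section~\ref{sec:3} treats quaternion triplets. Sections~\ref{sec:4} and~\ref{sec:5} contain the results on the RSVD and the PPSVD. Examples follow in Section~\ref{sec:6} and conclusions in Section~\ref{sec:7}.

\section{Dual quaternions and dual quaternion matrices}\label{sec:2}

Let $\Q$ be the quaternions and $\DQ=\Q+\Q\e$ the dual quaternions, where $\e$ is central, $\e^*=\e$ and $\e^2=0$. A dual quaternion matrix $\bs X=X_{st}+X_{in}\e$ has a standard part $X_{st}$ and an infinitesimal part $X_{in}$. It is \emph{appreciable} if $X_{st}\ne0$. Matrices in light type, capital or not, are quaternion matrices, and blocks may be empty.

We use the spectral theorem, the SVD and the polar decomposition over $\Q$ \cite{Zhang}. We write $(X;Y)$ for $X$ stacked above $Y$, and $X^\dagger$ for the Moore--Penrose inverse. Spaces of matrices carry the real inner product $\operatorname{Re}\operatorname{tr}(Y^*X)$. A \emph{partial isometry} is a matrix $X$ for which $X^*X$ is an orthogonal projector.

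A \emph{transformation} consists of nonsingular $\bs P,\bs Q$ and unitary $\bs U,\bs V$. It acts on a triplet of compatible sizes in one of two ways:
\begin{align}
(\bs A,\bs B,\bs C)&\mapsto(\bs{PAQ},\ \bs{PBU},\ \bs{VCQ}),\tag{R}\\
(\bs A,\bs B,\bs C)&\mapsto(\bs{VAP}^{-1},\ \bs{PBQ},\ \bs Q^{-1}\bs{CU}).\tag{PP}
\end{align}
These define \emph{R-equivalence} and \emph{PP-equivalence}. A transformation is \emph{constant} if its four matrices are quaternion matrices, and \emph{unitary} if all four are unitary. A triplet is \emph{indecomposable} if it is not equivalent to a direct sum of two triplets, each having at least one positive dimension.

\begin{lemma}\label{lem:first}
Let $\cT=(A,B,C)$ be a quaternion triplet. Let $\cZ$ be the real vector space of all triplets
\begin{align*}
&(XA+AY,\ XB+BS,\ TC+CY)&&\text{in case (R)},\\
&(TA-AX,\ XB+BY,\ CS-YC)&&\text{in case (PP)},
\end{align*}
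with $X,Y$ arbitrary and $S,T$ skew-Hermitian. Then $\cT+\cT_1\e$ and $\cT+\cT_2\e$ are equivalent if and only if $\gamma\cT_1-\cT_2\in\cZ$ for some constant transformation $\gamma$ that fixes $\cT$.
\end{lemma}
\begin{proof}
Every transformation is a constant one followed by one of the form $(I+X\e,I+Y\e,I+S\e,I+T\e)$. The last two matrices are unitary exactly when $S,T$ are skew-Hermitian. Now compare standard and infinitesimal parts.
\end{proof}

By \cite[Theorem 6.1]{QL}, every $\bs X$ is unitarily equivalent to a diagonal matrix of nonnegative dual numbers. The number of nonzero diagonal entries is $\rank(\bs X)$, and the number of appreciable ones is $\Arank(\bs X)$.

\begin{lemma}\label{lem:rank}
We have $\rank(\bs X)=\Arank(\bs X)$ if and only if $\ell X_{in}r=0$ whenever $\ell X_{st}=0$ and $X_{st}r=0$. This property is invariant under multiplication by nonsingular matrices.
\end{lemma}
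\begin{proof}
The condition on $\ell,r$ is invariant because $(\bs{PXQ})_{in}=P_{in}X_{st}Q_{st}+P_{st}X_{in}Q_{st}+P_{st}X_{st}Q_{in}$. For diagonal $\bs X$ the equivalence is clear.
\end{proof}

\section{Generalized SVDs of a quaternion matrix triplet}\label{sec:3}

Let $\Sigma=\diag(\sigma_i)$ be real with all $\sigma_i>0$, and put
\[
M=\diag(\Sigma,I,I,I,0,0),\quad
E=\begin{pmatrix}I&0&0&0\\0&I&0&0\\0&0&0&0\\0&0&0&0\\0&0&I&0\\0&0&0&0\end{pmatrix},\quad
J=\begin{pmatrix}I&0&0&0&0&0\\0&0&I&0&0&0\\0&0&0&0&I&0\\0&0&0&0&0&0\end{pmatrix}.
\]
Partitions into six blocks are labelled $1,\dots,6$. \emph{The block columns of $E$ are labelled $1,2,5,0$, and the block rows of $J$ are labelled $1,3,5,0$.} The two zero diagonal blocks of $M$ may be rectangular. We write $e_j$ for block column $j$ of an identity matrix.

The first lemma is the quaternion version of the decompositions in \cite{Zha1,DG,Zha2}. We include a proof because we need the subspaces that occur in it.

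\begin{lemma}\label{lem:classical}
A quaternion triplet $(A,B,C)$ is carried by a constant transformation to $(M,E,J)$ in case (R), and to $(J,M,E)$ in case (PP). The block sizes and the multiset of the $\sigma_i$ are unique.
\end{lemma}
\begin{proof}
In case (R), consider the chains of subspaces
\[
0\subset\ker B\subset B^{-1}(A\ker C)\subset B^{-1}(\im A),\qquad
0\subset C\ker A\subset CA^{-1}(\im B)\subset\im C,
\]
where inverses denote preimages, and end each chain with the whole space. Call the successive orthogonal differences $\cU_0,\cU_2,\cU_1,\cU_5$ and $\cV_5,\cV_1,\cV_3,\cV_0$. For $x\in\cU_1$ there is $z$ with $Az=Bx$ and $Cz\in\cV_1$, and $x\mapsto Cz$ is a well-defined bijection $\cU_1\to\cV_1$. Let $\sigma_i^{-1}$ be its singular values. We obtain orthonormal bases $x_i$ of $\cU_1$ and $y_i$ of $\cV_1$, and vectors $z_i$, with $Az_i=\sigma_iBx_i$ and $Cz_i=y_i$. Choose orthonormal bases of the other $\cU_j,\cV_j$.

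In the domain of $A$, block 1 consists of the $z_i$. Block 2 consists of solutions $z\in\ker C$ of $Az=Bx$, with $x$ in the basis of $\cU_2$. Blocks 3 and 5 are preimages under $C$ of the bases of $\cV_3$ and $\cV_5$, the latter taken in $\ker A$. Block 6 is a basis of $\ker A\cap\ker C$, and block 4 completes blocks 2, 6 to a basis of $\ker C$. This is a basis of the domain, and blocks 5, 6 span $\ker A$. In the target of $A$, take the vectors $Az_i/\sigma_i$, the images of blocks 2, 3, 4, the image under $B$ of the basis of $\cU_5$, and any completion. These bases give $(M,E,J)$.

In case (PP), use the chains
\[
0\subset\ker C\subset\ker BC\subset\ker ABC,\qquad 0\subset\im ABC\subset\im AB\subset\im A,
\]
again ended with the whole spaces. Call the differences $\cU_0,\cU_5,\cU_2,\cU_1$ and $\cV_1,\cV_3,\cV_5,\cV_0$. Choose orthonormal bases in them so that $ABC:\cU_1\to\cV_1$ has matrix $\Sigma$.

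In the domain of $B$, blocks 1, 2, 5 are the images under $C$ of the bases of $\cU_1,\cU_2,\cU_5$, and block 3 is a preimage under $AB$ of the basis of $\cV_3$. Block 6 completes block 5 to a basis of $\ker B$, and block 4 completes blocks 2, 5, 6 to a basis of $\ker AB$. In the target of $B$, take the images of blocks 1 to 4, dividing those of block 1 by the $\sigma_i$. Block 5 is a preimage under $A$ of the basis of $\cV_5$, and block 6 completes blocks 2, 4 to a basis of $\ker A$. This gives $(J,M,E)$.

In both cases the block sizes and the $\sigma_i$ were defined invariantly.
\end{proof}

We call these triplets \emph{canonical}. A constant transformation that fixes a canonical triplet and has $U=I$, $V=I$ is called \emph{strict}.

\begin{lemma}\label{lem:stab}
A constant transformation fixing a canonical triplet is a block diagonal unitary transformation, equal to the identity on blocks 4 and 6, followed by a strict one. Nonsingular $P,Q$ define a strict transformation if and only if the following hold.
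\begin{enumerate}
\item[(a)] The leading $4\times4$ block submatrices of $P$ and $Q^{-1}$ are equal and have the form
\[
\begin{pmatrix}I&0&0&0\\0&I&*&*\\0&0&I&0\\0&0&*&W\end{pmatrix}.
\]
Moreover, $P_{ij}=0$ and $(Q^{-1})_{ji}=0$ for $j\le4<i$.
\item[(b)] In case (R), block columns $1,2,5$ of $P$ and block rows $1,3,5$ of $Q^{-1}$ are those of the identity. In case (PP), block rows $1,3,5$ of $P$ and block columns $1,2,5$ of $Q^{-1}$ are those of the identity.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $U,V$ preserve the chains above, whose differences are the coordinate blocks. Hence $U=\diag(U_1,U_2,U_5,U_0)$ and $V=\diag(V_1,V_3,V_5,V_0)$. Since $E$ and $J$ are fixed, block $(1,1)$ of $PM=MQ^{-1}$ reads $U_1^*\Sigma=\Sigma V_1$ in case (R) and $V_1\Sigma=\Sigma U_1^*$ in case (PP). By uniqueness of the polar decomposition, $V_1=U_1^*$, and this matrix commutes with $\Sigma$. Therefore
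\[
\diag(U_1^*,U_2^*,V_3,I,P_5,I),\quad \diag(U_1,U_2,V_3^*,I,Q_5,I),\quad U,\quad V
\]
fix the triplet, where $(P_5,Q_5)$ is $(U_5^*,V_5^*)$ in case (R) and $(V_5,U_5)$ in case (PP). The remaining factor is strict. For $U=I$, $V=I$, condition (b) says that $E$ and $J$ are fixed. Given (b), condition (a) says that $PM=MQ^{-1}$.
\end{proof}

Strict transformations form a group, so $P^{-1}$ and $Q$ have the same patterns as $P$ and $Q^{-1}$.

Call a quaternion triplet $(u,Z,v)$ \emph{balanced} if a constant unitary transformation of type (PP) makes it canonical. Call a pair $(g,f)$ \emph{balanced} if it equals $(uZ,v)$ for a balanced triplet with $Z$ nonsingular. For a balanced pair, $g^*g$ and $ff^*$ commute, since $(JM)^*JM$ and $EE^*$ are diagonal. Both notions are preserved by unitary changes of bases and by direct sums.

\begin{lemma}\label{lem:bal}
Consider the following actions of nonsingular quaternion matrices:
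\[
F\mapsto WF,\qquad (u,Z,v)\mapsto(uP^{-1},PZQ,Q^{-1}v),\qquad (g,f)\mapsto(gW^{-1},Wf).
\]
Every orbit contains, respectively, a partial isometry, a balanced triplet and a balanced pair. Two such elements of one orbit are related by the same action with unitary matrices.
\end{lemma}
\begin{proof}
In the first case, orthonormalize the rows. Partial isometries with the same row space have the same Gram matrix $F^*F$, so they differ by a unitary left factor.

In the second case, apply only the factors $P,Q$ given by Lemma~\ref{lem:classical}. Two balanced triplets in one orbit can be written as $\kappa_1\cT$ and $\kappa_2\cT=\gamma\kappa_1\cT$, with $\cT$ canonical, $\kappa_1,\kappa_2$ unitary, and $U=I$, $V=I$ in $\gamma$. Lemma~\ref{lem:stab} gives a unitary $\kappa$ that fixes $\cT$ and has the same $U,V$ as $\kappa_2^{-1}\gamma\kappa_1$. Then $\kappa_2\kappa\kappa_1^{-1}$ is the required transformation.

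In the third case, balancing $(g,I,f)$ gives the balanced pair $(gQ,Q^{-1}f)$. If $(u'Z',v')=(uZW^{-1},Wv)$, then the underlying triplets are related by $P=Z'WZ^{-1}$ and $Q=W^{-1}$, and the second case applies.
\end{proof}

Let $\cH(X)$ be obtained from $(X+X^*)/2$ by setting to zero all entries $(i,j)$ with $\sigma_i\ne\sigma_j$. Thus $\cH$ is the orthogonal projection onto the Hermitian matrices that commute with $\Sigma$.

\begin{lemma}\label{lem:H}
The kernel of $\cH$ is $\{S\Sigma+\Sigma T: S^*=-S,\ T^*=-T\}$.
\end{lemma}
\begin{proof}
Entries $(i,j)$ and $(j,i)$ of $S\Sigma+\Sigma T$ are $\sigma_js_{ij}+\sigma_it_{ij}$ and $-(\sigma_is_{ij}+\sigma_jt_{ij})^*$. They are arbitrary if $\sigma_i\ne\sigma_j$. On a set of indices with equal $\sigma_i$ we get exactly the skew-Hermitian matrices.
\end{proof}

\section{Restricted SVD of a dual quaternion matrix triplet}\label{sec:4}

In the following form the standard part is $(M,E,J)$, with block 6 split into blocks 6 and 7.

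\begin{theorem}[Normal form for the RSVD]\label{thm:R}
Let $\bs A\in\DQ^{m\times n}$, $\bs B\in\DQ^{m\times p}$ and $\bs C\in\DQ^{q\times n}$. There are nonsingular $\bs P,\bs Q$ and unitary $\bs U,\bs V$ such that
\begin{gather*}
\bs{PAQ}=\diag\left(\Sigma+H\e,\ I,\ I,\ I,\ \begin{pmatrix}D&0&G_5\\0&I&0\\F_5&0&0\end{pmatrix}\e\right),\\
\bs{PBU}=\begin{pmatrix}I&0&0&0\\0&I&0&0\\0&L\e&0&K\e\\0&0&0&b\e\\0&0&I&0\\0&0&0&f\e\\F_1\e&F_2\e&0&F_0\e\end{pmatrix},\qquad
\bs{VCQ}=\begin{pmatrix}I&0&0&0&0&0&G_1\e\\0&0&I&0&0&0&G_3\e\\0&0&0&0&I&0&0\\0&N\e&0&c\e&0&g\e&G_0\e\end{pmatrix}.
\end{gather*}
Here $\Sigma$ is real, diagonal and positive definite, $H=\cH(H)$, and the following conditions hold.
\begin{enumerate}
\item[(R1)] $F=(F_1,F_2,F_5,F_0)$ and $G=(G_1;G_3;G_5;G_0)$ are partial isometries, $fF_0^*=0$, $G_0^*g=0$, and $(g,f)$ is balanced.
\item[(R2)] $F_1H=0$, $HG_1=0$, $DF_5^*=0$, $G_5^*D=0$, and
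\begin{align*}
KF_0^*+LF_2^*&=0,&(I-G_0^\dagger G_0)G_3^*Kf^*&=0,\\
G_3^*L+G_0^*N&=0,&g^*NF_2^*(I-F_0F_0^\dagger)&=0.
\end{align*}
\item[(R3)] $b(K;f;F_0)^*=0$, $(N,g,G_0)^*c=0$, and $(c,b)$ is balanced.
\end{enumerate}
One can take $H$ real diagonal and $\bs{PAQ}$ quasi-diagonal.

Two triplets of this form are R-equivalent if and only if they have the same block sizes and are related by a constant, block diagonal, unitary transformation.
\end{theorem}

\begin{proof}
We proceed in four steps.

\emph{Step 1: the infinitesimal part modulo $\cZ$.} By Lemma~\ref{lem:classical} we may assume that the standard part is $(M,E,J)$. For now we use the partition into six blocks. Call an infinitesimal part \emph{reduced} if it vanishes outside the following sixteen positions and $H=\cH(H)$:
\[
\begin{array}{l|l}
A_{in}&H\ (1,1),\quad D\ (5,5),\quad \hat G_5\ (5,6),\quad \hat F_5\ (6,5),\quad Z\ (6,6)\\
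B_{in}&L\ (3,2),\quad K\ (3,0),\quad b\ (4,0),\quad \hat F_j\ (6,j)\ \text{ for }j=1,2,0\\
C_{in}&N\ (0,2),\quad c\ (0,4),\quad \hat G_i\ (i,6)\ \text{ for }i=1,3,0.
\end{array}
\]
To an arbitrary infinitesimal part, with blocks $A_{ij},B_{ij},C_{ij}$, assign the \emph{data}
\begin{equation}\label{eq:Rdata}
\begin{aligned}
H&=\cH(A_{11}-B_{11}\Sigma-\Sigma C_{11}),& L&=B_{32}+C_{32}-A_{32},\\
\hat F_1&=B_{61}-A_{61}\Sigma^{-1},&\hat F_2&=B_{62}-A_{62},\\
\hat G_1&=C_{16}-\Sigma^{-1}A_{16},&\hat G_3&=C_{36}-A_{36},
\end{aligned}
\end{equation}
together with the other ten blocks, read from their positions. We claim that the data vanish exactly on
\[
\cZ=\{(XM+MY,\ XE+ES,\ TJ+JY)\}.
\]
They vanish on $\cZ$ by substitution and Lemma~\ref{lem:H}. For the converse, add elements of $\cZ$ in the following order.
\begin{enumerate}
\item Use $S_{j0}$ to clear $B_{j0}$ for $j=1,2,5$, and $T_{0j}$ to clear $C_{0j}$ for $j=1,3,5$.
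\item Use block columns $1,2,5$ of $X$ to clear those columns of $B_{in}$, and block rows $1,3,5$ of $Y$ to clear those rows of $C_{in}$.
\item Take $X_{ij}=-S_{ij}$ for $i,j\in\{1,2,5\}$ and $Y_{ij}=-T_{ij}$ for $i,j\in\{1,3,5\}$, with all other blocks zero. This leaves $B_{in},C_{in}$ unchanged. The independent blocks $S_{12},S_{51},S_{52},T_{31},T_{15},T_{35}$ clear the blocks of $A_{in}$ with the same indices, and $S_{11},T_{11}$ replace $A_{11}$ by $\cH(A_{11})$.
\item Use block columns $3,4$ of $X$ and block rows $2,4$ of $Y$ to clear those columns and rows of $A_{in}$.
\end{enumerate}
Sixteen blocks remain, and they are the data up to signs and factors $\Sigma$. This proves the claim. Hence every class modulo $\cZ$ has exactly one reduced representative, whose blocks are its data.

\emph{Step 2: the action of strict transformations.} Let $P,Q$ be strict, and put $X_i=P_{i6}$ and $Y_j=Q_{6j}$. By Lemma~\ref{lem:stab}, block row $i$ of $P$ is $e_i^*+X_ie_6^*$ for $i=1,3,5$, and block column $j$ of $Q$ is $e_j+e_6Y_j$ for $j=1,2,5$. Starting from a reduced part and applying \eqref{eq:Rdata} to $(PA_{in}Q,PB_{in},C_{in}Q)$, we get
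\begin{align*}
Z'&=P_{66}ZQ_{66},\\
(\hat F_1,\hat F_2,\hat F_5,\hat F_0)'&=P_{66}(\hat F_1-ZY_1\Sigma^{-1},\ \hat F_2-ZY_2,\ \hat F_5+ZY_5,\ \hat F_0),\\
(\hat G_1;\hat G_3;\hat G_5;\hat G_0)'&=(\hat G_1-\Sigma^{-1}X_1Z;\ \hat G_3-X_3Z;\ \hat G_5+X_5Z;\ \hat G_0)Q_{66},\\
H'&=H+\cH(X_1ZY_1-X_1\hat F_1\Sigma-\Sigma\hat G_1Y_1),\\
D'&=D+X_5\hat F_5+\hat G_5Y_5+X_5ZY_5,\\
L'&=L+X_3\hat F_2+\hat G_3Y_2-X_3ZY_2,\\
K'&=K+X_3\hat F_0,\qquad b'=Wb+P_{43}K+X_4\hat F_0,\\
N'&=N+\hat G_0Y_2,\qquad c'=cW^{-1}+NQ_{24}+\hat G_0Y_4.
\end{align*}
The parameters are independent and arbitrary, except that $W,P_{66},Q_{66}$ are nonsingular. We can therefore arrange that
\begin{equation}\label{eq:shape}
\begin{gathered}
Z=\diag(I,0),\qquad \hat F_0=(f;F_0),\qquad \hat G_0=(g,G_0),\\
\hat F_j=(0;F_j)\quad(j=1,2,5),\qquad \hat G_i=(0,G_i)\quad(i=1,3,5).
\end{gathered}
\end{equation}
This is the shape in the theorem.

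Split $X_i=(X_i^{(1)},X_i^{(2)})$ and $Y_j=(Y_j^{(1)};Y_j^{(2)})$ accordingly. The shape \eqref{eq:shape} is preserved exactly when
\begin{gather*}
P_{66}=\begin{pmatrix}W_6&W_6\Phi\\0&P_7\end{pmatrix},\qquad
Q_{66}=\begin{pmatrix}W_6^{-1}&0\\ \Psi W_6^{-1}&Q_7\end{pmatrix},\\
(Y_1^{(1)},Y_2^{(1)},Y_5^{(1)})=\Phi(F_1\Sigma,F_2,-F_5),\qquad
(X_1^{(1)};X_3^{(1)};X_5^{(1)})=(\Sigma G_1;G_3;-G_5)\Psi,
\end{gather*}
for some $\Phi,\Psi$ and nonsingular $W_6,P_7,Q_7$. Introduce the free parameters
\[
\tilde X_1=X_1^{(2)}-\Sigma G_1\Psi\Phi,\qquad \tilde X_3=X_3^{(2)}-G_3\Psi\Phi,\qquad \tilde X_5=X_5^{(2)}+G_5\Psi\Phi,
\]
and $\tilde Y_j=Y_j^{(2)}$ for $j=1,2,5$. Put also $\tilde X_4=(P_{43},X_4)$ and $\tilde Y_4=(Q_{24};Y_4)$. The action becomes
\begin{gather}
F'=P_7F,\quad G'=GQ_7,\quad f'=W_6(f+\Phi F_0),\quad g'=(g+G_0\Psi)W_6^{-1},\label{eq:a1}\\[4pt]
\begin{aligned}
H'&=H-\cH(\tilde X_1F_1\Sigma+\Sigma G_1\tilde Y_1),&D'&=D+\tilde X_5F_5+G_5\tilde Y_5,\\
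K'&=K+\tilde X_3F_0+G_3\Psi(f+\Phi F_0),&L'&=L+\tilde X_3F_2+G_3\tilde Y_2,\\
N'&=N+G_0\tilde Y_2+g\Phi F_2,
\end{aligned}\label{eq:a2}\\[4pt]
b'=Wb+\tilde X_4(K;f;F_0),\qquad c'=cW^{-1}+(N,g,G_0)\tilde Y_4.\label{eq:a3}
\end{gather}

\emph{Step 3: existence.} In \eqref{eq:a1} take $\Phi=-fF_0^\dagger$ and $\Psi=-G_0^\dagger g$, and choose $P_7,Q_7,W_6$ by Lemma~\ref{lem:bal}. This gives (R1).

Next take $P_7,Q_7,W_6$ to be identities and require
\begin{equation}\label{eq:res}
\Phi F_0=0,\qquad G_0\Psi=0.
\end{equation}
Then $F,G,f,g$ stay fixed, and the only nonlinear term in \eqref{eq:a2} disappears. So $(H,D,K,L,N)$ can be translated by any element of a real vector space $\mathcal L$, which is determined by $F,G,f,g$.

Condition (R2) says exactly that $(H,D,K,L,N)\perp\mathcal L$. Indeed, its first four equations come from varying $\tilde X_1,\tilde Y_1,\tilde X_5,\tilde Y_5$ and using $H\Sigma=\Sigma H$. The two displayed equations on the left come from $\tilde X_3,\tilde Y_2$, and the two on the right from $\Psi,\Phi$ subject to \eqref{eq:res}. Orthogonal projection therefore gives (R2).

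The parameters $\tilde X_4,\tilde Y_4,W$ affect only $b,c$. Orthogonal projection in \eqref{eq:a3}, followed by Lemma~\ref{lem:bal}, gives (R3).

Conditions (R1)--(R3) are invariant under unitary changes of basis within the blocks, made consistently so that $\Sigma$ and the identity blocks are kept. Such a change diagonalizes $H$. The row spaces of $D,F_5$ are orthogonal, and so are the column spaces of $D,G_5$. Hence the SVDs of $D,F_5,G_5$ can be realized simultaneously in blocks 5 and 7, which makes $\bs{PAQ}$ quasi-diagonal.

\emph{Step 4: uniqueness.} Let two normal forms be equivalent. By Lemma~\ref{lem:classical}, their standard parts coincide after a permutation in block 1. By Lemmas~\ref{lem:first} and~\ref{lem:stab}, after a block diagonal unitary transformation of the first form, their data are related by a strict transformation. Thus the matrices $Z$ have the same rank, and \eqref{eq:a1}--\eqref{eq:a3} hold.

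From (R1) we get $0=f'(F_0')^*=W_6\Phi F_0F_0^*P_7^*$, so $\Phi F_0=0$. Likewise $G_0\Psi=0$. Hence $f'=W_6f$ and $g'=gW_6^{-1}$. The nonsingular factors $P_7,Q_7,W_6$ can be absorbed into the parameters that describe $\mathcal L$, so both forms define the same space $\mathcal L$. The two tuples $(H,D,K,L,N)$ are orthogonal to $\mathcal L$ and differ by an element of it. They are therefore equal.

The row space of $(K;f;F_0)$ and the column space of $(N,g,G_0)$ are now the same for both forms. So (R3) and \eqref{eq:a3} give $b'=Wb$ and $c'=cW^{-1}$. By Lemma~\ref{lem:bal}, each of $W,W_6,P_7,Q_7$ can be replaced by a unitary matrix in the relations just obtained. Then
\[
P=\diag(I,I,I,W,I,W_6,P_7),\quad Q=\diag(I,I,I,W^*,I,W_6^*,Q_7),\quad U=I,\quad V=I
\]
carry the first form to the second. The converse is trivial.
\end{proof}

The conditions of Theorem~\ref{thm:R} are compatible with direct sums: after its blocks are regrouped by permutations, a direct sum of normal forms is a normal form. This is the key to the next two theorems.

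\begin{theorem}[Quasi-diagonal RSVD]\label{thm:Rdiag}
Let $(\bs A,\bs B,\bs C)$ be as in Theorem~\ref{thm:R}, and fix any of its normal forms.
\begin{enumerate}
\item[(i)] The triplet is R-equivalent to a triplet of quasi-diagonal matrices if and only if the seven matrices
\[
F_1,\quad F_2,\quad G_1,\quad G_3,\quad L,\quad Kf^*,\quad g^*N
\]
vanish.
\item[(ii)] It is R-equivalent to $(M,E,J)$, with $\Sigma$ replaced by a diagonal matrix of positive appreciable dual numbers, if and only if $\rank=\Arank$ for each of
\[
\bs A,\quad\bs B,\quad\bs C,\quad(\bs A,\bs B),\quad\begin{pmatrix}\bs A\\ \bs C\end{pmatrix},\quad\begin{pmatrix}\bs A&\bs B\\ \bs C&0\end{pmatrix}.
\]
\item[(iii)] Its indecomposable direct summands are unique up to order and R-equivalence.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Up to permutations, a triplet of quasi-diagonal matrices is a direct sum of triplets with $m,n,p,q\le1$. Put each summand in normal form. The rows and columns of each of the seven matrices are indexed by two different blocks of $\Q^m$, or by two different blocks of $\Q^n$. So these matrices are empty for each summand, and they vanish for the direct sum. By Theorem~\ref{thm:R} they vanish in every equivalent normal form.

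Conversely, suppose that they vanish. By (R1)--(R3), the row spaces of $K,b,f,F_0$ are mutually orthogonal, and so are the column spaces of $N,c,g,G_0$. Each of the pairs
\[
(\Sigma,H),\quad(c^*c,bb^*),\quad(g^*g,ff^*),\quad(F_5F_5^*,F_0F_0^*),\quad(G_5^*G_5,G_0^*G_0)
\]
commutes. For the last two, this is because the members are positive semidefinite and sum to a projector. Diagonalize these pairs by unitary changes in blocks 1, 4, 6, 7, and diagonalize $N^*N$ and $KK^*$ in blocks 2 and 3. Now $(K;b;f;F_0)$ has orthogonal rows and $(N,c,g,G_0)$ has orthogonal columns, so unitary changes in the blocks labelled 0 make them quasi-diagonal. Also, $F_5$ has orthogonal rows, which are orthogonal to the rows of $D$, and the analogous statement holds for the columns of $G_5$. Unitary changes in the blocks labelled 5 complete the reduction.

(ii) The six equalities are invariant by Lemma~\ref{lem:rank}. They hold for the stated form, which is a direct sum of a quaternion triplet and of triplets $(\alpha,1,1)$ with $\alpha$ appreciable.

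Conversely, apply Lemma~\ref{lem:rank} to the normal form. The equality for $\bs A$ shows that $D,F_5,G_5$ vanish and block 6 is empty. Those for $\bs B,\bs C$ show that $K,b,F_0,N,c,G_0$ vanish. For $(\bs A,\bs B)$, take $\ell=e_7^*$ and $r=(e_1;-e_1\Sigma)$ or $r=(e_2;-e_2)$; this gives $F_1=0$ and $F_2=0$. Symmetrically, $G_1=0$ and $G_3=0$. For the last matrix, $\ell=(e_3^*,-e_3^*)$ and $r=(e_2;-e_2)$ give $L=0$. It remains to diagonalize $H$.

(iii) Put all summands of two decompositions in normal form. By Theorem~\ref{thm:R}, the two direct sums are related by a constant unitary transformation. Regard the six standard and infinitesimal parts, their adjoints and the four coordinate projectors as operators on $\Q^{m+n+p+q}$. The orthogonal complement of an invariant subspace is invariant, so every indecomposable summand is a minimal invariant subspace. By the Jordan--H\"older theorem, the summands of the two decompositions are isomorphic in pairs. As the family of operators is closed under adjoints, the unitary polar factor of an isomorphism is again an isomorphism, and it gives an R-equivalence.
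\end{proof}

The next theorem shows that the unitary problem left by Theorem~\ref{thm:R} cannot be avoided. For $X\in\Q^{k\times k}$, let $\Lambda=\diag(4I_k,3I_k,2I_k,I_k)$, and let the columns of $G_X\in\Q^{4k\times2k}$ be an orthonormal basis of the column space of
\[
\begin{pmatrix}I&0\\0&I\\I&I\\I&X\end{pmatrix}.
\]

\begin{theorem}\label{thm:Rwild}
Let $\cT_X=\big((\Lambda,0),\ I_{4k},\ (I_{4k},G_X\e)\big)$. Then $\cT_X$ and $\cT_{X'}$ are R-equivalent if and only if $X$ and $X'$ are unitarily similar. If $X$ is a nilpotent Jordan block, then $\cT_X$ is indecomposable.
\end{theorem}
\begin{proof}
The triplet $\cT_X$ is a normal form with $\Sigma=\Lambda$ and $G_1=G_X$. By Theorem~\ref{thm:R}, equivalence means that some unitary $V$ commuting with $\Lambda$ maps $\im G_X$ onto $\im G_{X'}$. Such a $V$ is $\diag(W_1,\dots,W_4)$, and the condition reads
\[
\begin{pmatrix}W_3&W_3\\W_4&W_4X\end{pmatrix}=\begin{pmatrix}W_1&W_2\\W_1&X'W_2\end{pmatrix}.
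\]
That is, all $W_i$ are equal and $W_1X=X'W_1$.

If $\cT_X$ decomposes, then by Theorem~\ref{thm:R} it does so under a constant unitary transformation. The transformation that is $I$ on one summand and $-I$ on the other fixes $\cT_X$. Its component $V$ determines the other components, since $G_X$ has full column rank. So $V\ne\pm I$, and $W_1\ne\pm I$ is a Hermitian involution commuting with $X$. But a matrix commuting with a nilpotent Jordan block is triangular Toeplitz, and hence is a real scalar matrix if it is Hermitian.
\end{proof}

\begin{remark}\label{rem:R}
The form stated in \cite[Theorem 4.2]{LMW2} does not cover the $1\times1$ triplet $(\e,1,0)$. In that form, a row in which $\bs{PBU}$ is appreciable belongs to the leading block of $\bs{PAQ}$. Every nonzero infinitesimal entry of this block lies in a column in which $\bs{VCQ}$ is nonzero. In Theorem~\ref{thm:R}, this triplet is the case $G_5=1$.
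\end{remark}

\section{Product-product SVD of a dual quaternion matrix triplet}\label{sec:5}

The same method applies to the PPSVD. The standard part is now $(J,M,E)$, and block 6 is again split into blocks 6 and 7.

\begin{theorem}[Normal form for the PPSVD]\label{thm:P}
Let $\bs A\in\DQ^{m\times n}$, $\bs B\in\DQ^{n\times p}$ and $\bs C\in\DQ^{p\times q}$. There are nonsingular $\bs P,\bs Q$ and unitary $\bs U,\bs V$ such that
\begin{gather*}
\bs{PBQ}=\diag\left(\Sigma+H\e,\ I,\ I,\ I,\ \begin{pmatrix}D&g&0\\f&0&0\\0&0&Z\end{pmatrix}\e\right),\\
\bs{VAP}^{-1}=\begin{pmatrix}I&0&0&0&0&0&0\\0&0&I&0&0&0&0\\0&L_2\e&0&x\e&I&0&0\\0&N\e&0&a\e&0&u_1\e&u_2\e\end{pmatrix},\quad
\bs Q^{-1}\bs{CU}=\begin{pmatrix}I&0&0&0\\0&I&0&0\\0&L\e&L_1\e&K\e\\0&0&y\e&c\e\\0&0&I&0\\0&0&0&v_1\e\\0&0&0&v_2\e\end{pmatrix}.
\end{gather*}
Here $\Sigma$ is real, diagonal and positive definite, $H=\cH(H)$, and the following conditions hold.
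\begin{enumerate}
\item[(P1)] The row spaces of $K,c,v_1,v_2$ are mutually orthogonal, as are the column spaces of $N,a,u_1,u_2$. Also $fD^*=0$ and $D^*g=0$.
\item[(P2)] $ff^*=I$, $g^*g=I$, and $(u_2,Z,v_2)$ is balanced.
\item[(P3)] Let $\Pi_0$ be the orthogonal projector onto the row space of $((I-KK^\dagger)L_1;D)$, and $\Gamma_0$ that onto the column space of $(L_2(I-N^\dagger N),D)$. Define $\Pi_1,\Gamma_1$ in the same way after adjoining the rows of $f$ and the columns of $g$, respectively. Then
\[
y\Pi_0=0,\quad(I-a^\dagger a)y\Pi_1=0,\quad\Gamma_0x=0,\quad\Gamma_1x(I-cc^\dagger)=0,
\]
and the pair $\big((a;(I-\Gamma_1)x),\ (c,y(I-\Pi_1))\big)$ is balanced.
\end{enumerate}
One can take $H$ real diagonal and $\bs{PBQ}$ quasi-diagonal.

Two triplets of this form are PP-equivalent if and only if they have the same block sizes and are related by a constant, block diagonal, unitary transformation.
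\end{theorem}

\begin{proof}
\emph{Step 1: the infinitesimal part modulo $\cZ$.} Assume that the standard part is $(J,M,E)$. A reduced infinitesimal part now has the positions
\[
\begin{array}{l|l}
A_{in}&L_2\ (5,2),\quad x\ (5,4),\quad N\ (0,2),\quad a\ (0,4),\quad\hat u\ (0,6)\\
B_{in}&H\ (1,1),\quad D\ (5,5),\quad\hat g\ (5,6),\quad\hat f\ (6,5),\quad\hat Z\ (6,6)\\
C_{in}&L\ (3,2),\quad L_1\ (3,5),\quad y\ (4,5),\quad K\ (3,0),\quad c\ (4,0),\quad\hat v\ (6,0).
\end{array}
\]
The data of an arbitrary infinitesimal part are
\begin{gather*}
H=\cH(A_{11}\Sigma+B_{11}+\Sigma C_{11}),\qquad L=A_{32}+B_{32}+C_{32},\\
L_1=B_{35}+C_{35},\quad y=B_{45}+C_{45},\quad L_2=A_{52}+B_{52},\quad x=A_{54}+B_{54},
\end{gather*}
and the other ten blocks, read from their positions. By substitution they vanish on $\cZ=\{(TJ-JX,\ XM+MY,\ ES-YE)\}$. Conversely, add elements of $\cZ$ as follows.
\begin{enumerate}
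\item Use $T_{0j}$ to clear $A_{0j}$ for $j=1,3,5$, and $S_{j0}$ to clear $C_{j0}$ for $j=1,2,5$.
\item Use block rows $1,3,5$ of $X$ to clear those rows of $A_{in}$, and block columns $1,2,5$ of $Y$ to clear those columns of $C_{in}$.
\item Take $X_{ij}=T_{ij}$ for $i,j\in\{1,3,5\}$ and $Y_{ij}=S_{ij}$ for $i,j\in\{1,2,5\}$. Then $T_{31},T_{51},T_{53},S_{12},S_{15},S_{25}$ clear the blocks of $B_{in}$ with the same indices, and $T_{11},S_{11}$ replace $B_{11}$ by $\cH(B_{11})$.
\item Use block rows $2,4,6$ of $X$ to clear $B_{ij}$ for $i\in\{2,4,6\}$, $j\le4$. Use block columns $3,4,6$ of $Y$ to clear $B_{ij}$ for $i\le4$, $j\in\{3,4,6\}$.
\end{enumerate}
The sixteen remaining blocks are the data. So the data again parametrize the classes modulo $\cZ$. As in Step 4 of the proof of Theorem~\ref{thm:R}, it suffices to prove uniqueness for two normal forms whose data are related by a strict transformation.

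\emph{Step 2: the action of strict transformations.} By Lemma~\ref{lem:stab}, a strict transformation is one with identity diagonal blocks followed by a block diagonal one. For the first kind, put
\begin{align*}
(T_1,\dots,T_5)&=(P_{43},\ P_{45},\ P_{46},\ (P^{-1})_{26},\ P_{65}),\\
(S_1,\dots,S_5)&=(Q_{24},\ Q_{54},\ Q_{64},\ (Q^{-1})_{63},\ Q_{56}).
\end{align*}
These parameters are independent and arbitrary. The patterns give $(Q^{-1})_{43}=T_1$, $(P^{-1})_{24}=S_1$, $(P^{-1})_{46}=-T_3$ and $(Q^{-1})_{64}=-S_3$. Computing the data of $(A_{in}P^{-1},PB_{in}Q,Q^{-1}C_{in})$ for a reduced part, we find
\begin{equation}\label{eq:p1}
\begin{aligned}
c'&=c+T_1K,& y'&=y+T_1L_1+T_2D+T_3\hat f,&\hat u'&=\hat u-aT_3+NT_4,\\
a'&=a+NS_1,& x'&=x+L_2S_1+DS_2+\hat gS_3,&\hat v'&=\hat v-S_3c+S_4K,\\
\hat f'&=\hat f+T_5D,&\hat Z'&=\hat Z+T_5\hat g+\hat fS_5+T_5DS_5,&\hat g'&=\hat g+DS_5.
\end{aligned}
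\end{equation}
The block diagonal kind acts by
\begin{gather}
(c,y)\mapsto W(c,y),\qquad(a;x)\mapsto(a;x)W^{-1},\label{eq:p2}\\
(\hat f,\hat u,\hat Z,\hat g,\hat v)\mapsto(P_{66}\hat f,\ \hat uP_{66}^{-1},\ P_{66}\hat ZQ_{66},\ \hat gQ_{66},\ Q_{66}^{-1}\hat v).\label{eq:p3}
\end{gather}
The blocks $H,D,K,L,L_1,L_2,N$ do not change.

Using first $T_1,S_1,T_5,S_5$ and then $T_3,T_4,S_3,S_4$, we arrange that
\begin{equation}\label{eq:orth}
cK^*=0,\quad \hat v(K;c)^*=0,\quad \hat fD^*=0,\quad N^*a=0,\quad (N,a)^*\hat u=0,\quad D^*\hat g=0.
\end{equation}
These relations are invariant under \eqref{eq:p2} and \eqref{eq:p3}. They are preserved by \eqref{eq:p1} exactly when
\[
T_1K,\quad NS_1,\quad T_5D,\quad DS_5,\quad S_3c,\quad S_4K,\quad aT_3,\quad NT_4
\]
all vanish. Under these constraints, \eqref{eq:p1} reduces to the independent translations
\begin{gather}
y'=y+Y_0\Pi_0+(I-a^\dagger a)Y_1\Pi_1,\qquad x'=x+\Gamma_0X_0+\Gamma_1X_1(I-cc^\dagger),\label{eq:p4}\\
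\hat Z'=\hat Z+X_2\hat g+\hat fY_2,\label{eq:p5}
\end{gather}
with arbitrary $X_i,Y_i$. In \eqref{eq:p5} we used $D^*\hat g=0$ and $\hat fD^*=0$. The projectors are formed with $\hat f,\hat g$ in place of $f,g$, and none of the remaining operations changes them. We are left with two independent problems.

\emph{Step 3: the blocks $a,c,x,y$ under \eqref{eq:p2} and \eqref{eq:p4}.} The translations \eqref{eq:p4} do not change the pair in (P3). Balance this pair by $W$, and then make $y,x$ orthogonal to all the translations. This gives (P3).

Suppose that two related sets of data satisfy (P3). By Lemma~\ref{lem:bal}, there is a unitary $W_0$ with
\[
c'=W_0c,\quad a'=aW_0^*,\quad y'(I-\Pi_1)=W_0y(I-\Pi_1),\quad (I-\Gamma_1)x'=(I-\Gamma_1)xW_0^*.
\]
From \eqref{eq:p2} and \eqref{eq:p4} we have $a'y'=ay+aY_0\Pi_0$. Since $y\Pi_0=0$ and $y'\Pi_0=0$, it follows that $a'y'=ay$. Hence
\[
y'\Pi_1=(a')^\dagger a'y'\Pi_1=W_0a^\dagger ay\Pi_1=W_0y\Pi_1,
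\]
so $y'=W_0y$. In the same way $x'c'=xc$ and $x'=xW_0^*$.

\emph{Step 4: the blocks $\hat f,\hat u,\hat Z,\hat g,\hat v$ under \eqref{eq:p3} and \eqref{eq:p5}.} Choose $P_{66},Q_{66}$ so that $\hat f=(f;0)$ and $\hat g=(g,0)$, with $ff^*=I$ and $g^*g=I$. Split $\hat u=(u_1,u_2)$ and $\hat v=(v_1;v_2)$ accordingly. By \eqref{eq:p5}, the first block row and column of $\hat Z$ can be changed at will, while its last block $Z$ stays fixed. We take $\hat Z=\diag(0,Z)$.

The form of $\hat f,\hat g$ is preserved exactly by
\[
P_{66}=\begin{pmatrix}P_6&*\\0&P_7\end{pmatrix},\qquad Q_{66}=\begin{pmatrix}Q_6&0\\ *&Q_7\end{pmatrix},
\]
with $P_6,Q_6$ unitary and $P_7,Q_7$ nonsingular. These act by
\begin{gather*}
f'=P_6f,\qquad u_1'=u_1P_6^*,\qquad g'=gQ_6,\qquad v_1'=Q_6^*v_1,\\
u_2'=(u_2+u_1\Phi)P_7^{-1},\qquad Z'=P_7ZQ_7,\qquad v_2'=Q_7^{-1}(v_2+\Psi v_1),
\end{gather*}
with arbitrary $\Phi,\Psi$. Choose $\Phi,\Psi$ to obtain $u_1^*u_2=0$ and $v_2v_1^*=0$, and then balance $(u_2,Z,v_2)$. Together with \eqref{eq:orth}, this gives (P1) and (P2).

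If both sets of data satisfy (P1) and (P2), orthogonality forces $u_1\Phi=0$ and $\Psi v_1=0$. By Lemma~\ref{lem:bal} we may then take $P_7,Q_7$ unitary. The two normal forms are therefore related by
\[
P=\diag(I,I,I,W_0,I,P_6,P_7),\quad Q=\diag(I,I,I,W_0^*,I,Q_6,Q_7),\quad U=I,\quad V=I.
\]

Finally, unitary changes within the blocks preserve (P1)--(P3). They can diagonalize $H$ and, since $fD^*=0$ and $D^*g=0$, realize the SVDs of $D,f,g,Z$ simultaneously.
\end{proof}

\begin{theorem}[Quasi-diagonal PPSVD]\label{thm:Pdiag}
Let $(\bs A,\bs B,\bs C)$ be as in Theorem~\ref{thm:P}, and fix any of its normal forms.
\begin{enumerate}
\item[(i)] The triplet is PP-equivalent to a triplet of quasi-diagonal matrices if and only if $L,L_1,L_2,x,y$ vanish.
\item[(ii)] It is PP-equivalent to $(J,M,E)$, with $\Sigma$ replaced by a diagonal matrix of positive appreciable dual numbers, if and only if $\rank=\Arank$ for each of $\bs A$, $\bs B$, $\bs C$, $\bs{AB}$, $\bs{BC}$ and $\bs{ABC}$.
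\item[(iii)] Its indecomposable direct summands are unique up to order and PP-equivalence.
\end{enumerate}
Moreover, both assertions of Theorem~\ref{thm:Rwild} hold for PP-equivalence of the triplets
\[
\left((0,I_{4k}),\ \ (I_{8k},0),\ \ \begin{pmatrix}I_{4k}&0\\ \Lambda\e&G_X\e\\0&I_{2k}\end{pmatrix}\right).
\]
\end{theorem}
\begin{proof}
(i) Each of the five matrices is indexed by two different blocks of $\Q^n$ or of $\Q^p$, so necessity follows as in Theorem~\ref{thm:Rdiag}. If they vanish, then $a^*a$ and $cc^*$ commute by (P3). Unitary changes in blocks 1, 2, 3, 4, 6 diagonalize $H$, $N^*N$, $KK^*$, $a^*a$, $cc^*$, $u_1^*u_1$ and $v_1v_1^*$. By (P2), changes in the blocks labelled 7 make $Z$ quasi-diagonal and $u_2^*u_2$, $v_2v_2^*$ diagonal. By (P1), $(K;c;v_1;v_2)$ then has orthogonal rows and $(N,a,u_1,u_2)$ has orthogonal columns. Changes in the blocks labelled 0 and 5 finish the reduction as before, with $f,g$ in place of $F_5,G_5$.

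(ii) Necessity holds for each scalar summand of the stated form. For sufficiency, apply Lemma~\ref{lem:rank} to the normal form. The equalities for $\bs A,\bs B,\bs C$ remove all infinitesimal blocks except $H,L,L_1,L_2,x,y$. In $\bs{BC}$, block rows 3, 4 and block column 5 have zero standard part, so $L_1$ and $y$ vanish. Block row 5 and block columns 2, 4 of $\bs{AB}$ show that $L_2$ and $x$ vanish. Block $(3,2)$ of $\bs{ABC}$ gives $L=0$.

(iii) The proof of Theorem~\ref{thm:Rdiag}(iii) applies, with Theorem~\ref{thm:P} in place of Theorem~\ref{thm:R}.

The last triplets are normal forms with $L=\Lambda$ and $L_1=G_X$. By Theorem~\ref{thm:P}, two of them are equivalent exactly when $V\Lambda U_2=\Lambda$ and $VG_XU_5=G_{X'}$ for unitary $V,U_2,U_5$. The first equation says that $V=U_2^*$ commutes with $\Lambda$. Again $V$ determines the whole transformation, and the proof of Theorem~\ref{thm:Rwild} applies.
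\end{proof}

\begin{remark}
Multiplying the three matrices in Theorem~\ref{thm:P} gives
\[
\bs V(\bs{ABC})\bs U=\diag\left(\Sigma+H\e,\ \begin{pmatrix}L&L_1&K\\L_2&D&0\\N&0&0\end{pmatrix}\e\right).
\]
Thus the appreciable singular values of $\bs{ABC}$ always belong to a direct summand $(I,\Sigma+H\e,I)$ of the triplet. The form in \cite[Theorem 5.1]{LMW2} still has infinitesimal blocks that join this part to the rest.
\end{remark}

\section{Two illustrative examples}\label{sec:6}

\begin{example}
For real $t$, find the normal form of Theorem~\ref{thm:R} for
\[
\bs A=\begin{pmatrix}2+t\e&0&2\mathbf i\e\\3\mathbf j\e&1+5\e&0\end{pmatrix},\qquad\bs B=I_2,\qquad\bs C=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}.
\]
\end{example}
\noindent\textbf{Solution.} Take
\[
\bs P=\bs U^*=\begin{pmatrix}1&-2\mathbf j\e\\-2\mathbf j\e&1\end{pmatrix},\quad
\bs Q=\begin{pmatrix}1&\mathbf j\e&\e\\ \mathbf j\e&1&0\\ \frac t2\mathbf i&0&\mathbf i\end{pmatrix},\quad
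\bs V=\begin{pmatrix}1&-\mathbf j\e\\-\mathbf j\e&1\end{pmatrix}.
\]
Then
\[
\bs{PAQ}=\begin{pmatrix}2&0&0\\0&1+5\e&0\end{pmatrix},\qquad\bs{PBU}=I_2,\qquad\bs{VCQ}=\begin{pmatrix}1&0&\e\\0&1&0\end{pmatrix}.
\]
This is a normal form with $\Sigma=\diag(2,1)$, $H=\diag(0,5)$ and $G_1=(1;0)$. Since $G_1\ne0$, no quasi-diagonal RSVD with nonsingular transformations exists. The value $1+5\e$ is an invariant of the triplet, whereas $t$ is not. The condition $HG_1=0$ removes this spurious parameter.

\begin{example}
Find the normal form of Theorem~\ref{thm:P} for
\[
\bs A=(\mathbf i\e,\ 1),\qquad\bs B=\begin{pmatrix}1&0\\ \mathbf j\e&1\end{pmatrix},\qquad\bs C=\begin{pmatrix}1\\ \mathbf k\e\end{pmatrix}.
\]
\end{example}
\noindent\textbf{Solution.} Put $w=-(\mathbf i+\mathbf j+\mathbf k)/\sqrt3$, and take
\[
\bs P=\begin{pmatrix}1&0\\w\mathbf i\e&w\end{pmatrix},\qquad\bs Q=(\bs{PB})^{-1},\qquad\bs U=1,\qquad\bs V=w.
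\]
Then $\bs{VAP}^{-1}=(0,1)$, $\bs{PBQ}=I_2$ and $\bs Q^{-1}\bs{CU}=(1;\sqrt3\,\e)$. Here $L=\sqrt3$, so no quasi-diagonal PPSVD exists. Each of the three factors has $\rank=\Arank$, but $\bs{ABC}=(\mathbf i+\mathbf j+\mathbf k)\e$ does not. Hence the three equalities proposed in \cite[Remark 5.1]{LMW2} do not suffice to remove the infinitesimal blocks. Theorem~\ref{thm:Pdiag}(ii) gives the exact condition.

\section{Conclusions}\label{sec:7}

Every dual quaternion triplet of compatible sizes has an RSVD or a PPSVD normal form that is reached by nonsingular transformations and is unique up to block diagonal unitary quaternion matrices. These forms decide whether a quasi-diagonal decomposition exists, and they show that the indecomposable summands are unique. What remains is a unitary problem over the quaternions, which contains unitary similarity. The constructions use only SVDs, orthogonal projections and block eliminations. They require exact rank decisions, and we have not studied their numerical stability.

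\end{document}
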